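# Walking Without Revealing the Way: Edge Privacy of Network Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *network shuffle model*, clients anonymize their locally randomized reports by sending them on random walks through their contact graph. Existing analyses protect the reports and treat the graph as public. Yet the curator sees which client hands in which report, and this depends on who is connected to whom.

We determine how much is revealed about an edge. Without subsampling, there is no topology-free guarantee for any fixed number of rounds. With Poisson subsampling at a constant rate and a constant local privacy parameter, $T$ rounds on a graph with degrees $\Theta(d)$ and spectral gap $\alpha$ are $(\varepsilon,\delta)$-edge-private for
$$\varepsilon=O\!\left(\frac{\ln(1/\delta)}{d}+\frac{\min\{T,1/\alpha\}\sqrt{\ln(1/\delta)}}{d^{3/2}}\right),$$
provided that $d$ is at least logarithmic and the bound is at most $1$. The second term is optimal. Edges stay hidden for about $d^{3/2}$ rounds, and beyond that a single run can expose one. The result follows from a general theorem, with a corresponding lower bound, showing that subsampled routing acts as a Gaussian mechanism for the routing matrix.

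## 1 Introduction

Shuffling amplifies local differential privacy [1, 2], but someone must be trusted to shuffle. Liew et al. [3] proposed to replace this party by random walks on the clients' communication network. Wu, Ohrimenko and Wirth [4] proved that sufficiently long walks achieve the amplification of a trusted shuffler on every connected non-bipartite graph. They also introduced a variant in which each client reports only with probability $p$.

The motivating network in [3] is the contact graph of a messaging application. Such a graph can be as sensitive as the data being collected. The output of a trusted shuffler does not depend on it, whereas the output of a network shuffle does. Decentralizing the shuffler therefore creates a new leak.

Once the walks have mixed, the output depends on the graph essentially only through its degrees. However, the number of rounds prescribed in [4] is computed from the spectral gap. If the graph is secret, so is its gap, and a number of rounds fixed in advance need not suffice for mixing.

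> **Research Question:** *Does network shuffling hide the network, and for how many rounds?*

**Our Contributions.** Write $L=\ln(1/\delta)$. In this overview, the local privacy parameter and the sampling probability $p\le 0.9$ are constants, and all degrees are $\Theta(d)$.

1. The subsampled protocol of [4], unchanged, is edge-private with $\varepsilon=O(L/d+\min\{T,1/\alpha\}\sqrt L/d^{3/2})$ (Theorem 4.1). An edge thus remains hidden until about $\sqrt{d/L}$ reports have crossed it. If $\alpha\gg\sqrt L/d^{3/2}$, it is hidden for every $T$.
2. The threshold $d^{3/2}$ is optimal. For every $T\gg d^{3/2}$, there is a graph on which one run reveals an edge with probability close to $1$ (Theorem 5.3).
3. For a given pair of networks, the privacy loss is governed by a weighted $\ell_2$-sensitivity of the expected output. Our bounds agree within a factor $O(L)$, and within a constant in the Gaussian regime (Theorems 4.2 and 5.1).
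4. Subsampling is essential. For $p=1$, no finite $\varepsilon$ works on all such graphs, for any $T$, even with $\delta=1/(2d+2)$ (Theorem 5.6).

The main difficulty is that one edge can change the distribution of *every* client's endpoint. Amplification theorems such as [1, 2] change one client and use the others as noise. Here the same reports carry both the signal and the noise.

**Organization.** Section 2 defines the model, and Section 3 collects standard facts. Section 4 proves the privacy guarantee, and Section 5 the lower bounds. Section 6 discusses related work.

## 2 Model Description

Each client $u\in[n]$ holds a datum $x_u$. All clients use one $\varepsilon_0$-local randomizer $\mathcal R$, so that $\Pr[\mathcal R(x)\in Y]\le e^{\varepsilon_0}\Pr[\mathcal R(x')\in Y]$ for all $x,x'$ and measurable $Y$. The clients are the vertices of a simple connected graph $G$.

**Network Shuffling.** The protocol $\mathcal A_p(G,T)$, for $T\ge1$, runs as follows.

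1. Independently with probability $p$, client $u$ creates a report $\mathcal R(x_u)$.
2. Each report takes an independent $T$-step simple random walk from its creator. All clients relay reports.
3. Each client $v$ gives the curator the multiset $S_v$ of reports that it holds.

This is $\mathcal A_{\textit{rnd-wlk}}$ of [4] when $p=1$, and $\mathbf A_{\textit{smpl-wlk}}$ when $p<1$. We identify the output with the multiset $N=\{(v,y):y\in S_v\}$. As in [3, 4], the curator neither observes traffic nor colludes with clients.

**Edge Privacy.** We use edge differential privacy [5]. The curator may know all the data and all the other edges.

**Definition 2.1 (Closeness).** Distributions $\mu,\mu'$ are *$(\varepsilon,\delta)$-close* if $\mu(A)\le e^\varepsilon\mu'(A)+\delta$ and $\mu'(A)\le e^\varepsilon\mu(A)+\delta$ for all events $A$.

**Definition 2.2 (Hiding an Edge).** A *$(d,\rho)$-pair* consists of graphs $G$ and $G'=G+\{a,b\}$ whose degrees all lie in $[d,\rho d]$. The protocol *$(\varepsilon,\delta)$-hides* the pair if $\mathcal A_p(G,T)$ and $\mathcal A_p(G',T)$ are $(\varepsilon,\delta)$-close on every dataset.

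Throughout, $0<\delta\le1/16$ and $L=\ln(1/\delta)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 3 Preliminaries

### 3.1 Random Walk

Let $d_u$ be the degree of $u$, and let $P(u,v)=1/d_u$ for adjacent $u,v$. Primes refer to $G'$. Measures multiply matrices from the left and functions from the right, and $P^T$ is always a power. Reversibility gives
$$P^t(u,v)/d_v=P^t(v,u)/d_u.\tag{1}$$

If $1=\alpha_1\ge\dots\ge\alpha_n$ are the eigenvalues of $P$, the spectral gap is $\alpha=\min\{1-\alpha_2,1-|\alpha_n|\}$. We set $1/0=\infty$. For the inner product $\langle\nu,\nu'\rangle_*=\sum_v\nu(v)\nu'(v)/d_v$, the map $\nu\mapsto\nu P$ is a self-adjoint contraction. If $\sum_v\nu(v)=0$, then $\|\nu P\|_*\le(1-\alpha)\|\nu\|_*$.

**Fact 3.1 (Expanders; a consequence of [6]).** There is $c>0$ such that, for every even $k\ge4$, some simple 3-regular graph on $k$ vertices has second adjacency eigenvalue at most $3-c$.

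### 3.2 Inequalities

**Fact 3.2 (Chernoff-Type Bounds).** (a) If $\mathbb EX=0$ and $|tX|\le1$, then $\mathbb Ee^{tX}\le e^{t^2\mathbb EX^2}$. (b) A sum of independent $[0,a]$-valued variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/(8a)}$.

**Fact 3.3 (Little Grothendieck Inequality; see [7]).** If $A$ is positive semidefinite and $z_1,\dots,z_n$ lie in the unit ball of a real Hilbert space, then
$$\sum_{u,u'}A(u,u')\langle z_u,z_{u'}\rangle\le\frac\pi2\max_{s\in\{\pm1\}^n}\sum_{u,u'}A(u,u')s_us_{u'}.$$

## 4 Edge Privacy of Subsampled Network Shuffle

Our main result is the following.

**Theorem 4.1 (Edge Privacy of $\mathcal A_p$).** Let $(G,G')$ be a $(d,\rho)$-pair, let $\alpha$ be the spectral gap of $G$, and put $\tau=\min\{T,1/\alpha\}$. Suppose that $0<p\le0.9$ and $d\ge C\rho\ln(\min\{n,T\}/\delta)$. If
$$\varepsilon\doteq C\left(\sqrt{p\rho e^{\varepsilon_0}L}\;\frac{\tau}{d^{3/2}}+\rho e^{\varepsilon_0}L\Big(\frac1d+\frac\tau{d^2}\Big)\right)\le1,$$
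then $\mathcal A_p$ with $T$ rounds $(\varepsilon,\delta)$-hides the pair.

The number $0.9$ may be replaced by any constant below $1$, at the cost of changing $C$. The proof has two parts. Section 4.1 bounds the privacy loss by the sensitivities of the routing matrix, without reference to graphs. Section 4.2 estimates these sensitivities for random walks.

### 4.1 Arbitrary Routing Matrices

For a stochastic matrix $K$, let $\mathcal M_p(K)$ be the protocol in which the report of $u$, if created, is delivered to $v$ with probability $K(u,v)$. Thus $\mathcal A_p(G,T)=\mathcal M_p(P^T)$.

Given stochastic matrices $K\ne K'$, put $\Gamma=K'-K$. Let $\lambda(v)=\sum_uK(u,v)$, which we assume to be positive. Define
$$\Delta_1=\sum_{u,v}|\Gamma(u,v)|,\qquad \Delta_2=\max_{s\in[-1,1]^n}\Big(\sum_v\frac{(s\Gamma)(v)^2}{\lambda(v)}\Big)^{1/2},\qquad \Delta_\infty=\max_v\frac{\sum_u|\Gamma(u,v)|}{\lambda(v)}.$$
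The largest share that a single client contributes to the load of a vertex is measured by
$$\kappa=\max_{u,v}\frac{\max\{K(u,v),K'(u,v)\}}{\lambda(v)}.$$

**Theorem 4.2 (Routing as a Gaussian Mechanism).** There is an absolute constant $C_0$ with the following property. If $0<p\le0.9$, $1/\kappa\ge C_0\ln((1+\Delta_1)/\delta)$ and
$$\varepsilon\doteq C_0\left(\Delta_2\sqrt{pe^{\varepsilon_0}L}+\Delta_\infty e^{\varepsilon_0}L\right)\le1,$$
then $\mathcal M_p(K)$ and $\mathcal M_p(K')$ are $(\varepsilon,\delta)$-close on every dataset.

**Building Blocks.** We interpolate with $K_\theta=K+\theta\Gamma$ for $\theta\in[0,1]$. Taking $C_0\ge2$ ensures $\Delta_\infty\le1/2$, so the column sums of $K_\theta$ lie in $[\lambda(v)/2,\,3\lambda(v)/2]$.

Fix the dataset. Let $r_u$ be the density of $\mathcal R(x_u)$ with respect to a common measure $dy$. Following the privacy blanket decomposition [1], put $r_*=\min_ur_u$ and $\gamma=\int r_*\,dy$. Then $r_*\le r_u\le e^{\varepsilon_0}r_*$ almost everywhere, so we may restrict to the set where $r_*>0$.

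Put $q=(1-p)/2\ge1/20$. We generate the output $N$ of $\mathcal M_p(K_\theta)$ by independently giving each client one of four types.

| Type | Probability | Contribution to $N$ |
|---|---|---|
| donor | $q$ | nothing |
| host | $q$ | nothing |
| blanket | $p\gamma$ | $(V_u,Y_u)\sim K_\theta(u,\cdot)\otimes r_*/\gamma$ |
| residual | $p(1-\gamma)$ | $(V_u,Y_u)\sim K_\theta(u,\cdot)\otimes(r_u-r_*)/(1-\gamma)$ |

Let $D,H,B$ be the sets of donors, hosts and blanket clients. Differentiating in $\theta$ will insert one report on behalf of a donor, and we will then attribute that report to a host. Having two silent types decouples these steps. Define
$$g(v,y)=\sum_{u\in D}\Gamma(u,v)\frac{r_u(y)}{r_*(y)},\qquad \lambda_H(v)=\sum_{u\in H}K_\theta(u,v),\qquad \Lambda_H(v)=\max\Big\{\lambda_H(v),\frac{q\lambda(v)}4\Big\},$$
and
$$Z=\sum_{u\in B}\frac{g(V_u,Y_u)}{\Lambda_{H\cup\{u\}}(V_u)}.$$

Let $\mathcal F$ be the $\sigma$-field generated by $D$, the set of residual clients and their contributions. It determines $g$ and $H\cup B$. Given $\mathcal F$, the members of $H\cup B$ are independently blanket clients with probability $\omega=p\gamma/(p\gamma+q)$. Put $Z^\circ=Z-\mathbb E[Z\mid\mathcal F]$.

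**Lemma 4.3 (Derivative).** Let $f$ be a measurable $[0,1]$-valued function of the output, and let $F(\theta)=\mathbb Ef(N)$. Then
$$\big|F'(\theta)-\mathbb E[Z^\circ f(N)]\big|\le2\eta,\qquad\text{where }\eta=\frac pq\,\Delta_1e^{-q/(16\kappa)}.$$

*Proof.* Write $N_{-u}$ for the output without the contribution of $u$, and $N+(v,y)$ for the output with one pair added. The contributions are independent, and their laws are affine in $\theta$. By the product rule,
$$F'(\theta)=p\sum_{u,v}\Gamma(u,v)\int\mathbb Ef(N_{-u}+(v,y))\,r_u(y)\,dy.$$
The event $u\in D$ has probability $q$, is independent of $N_{-u}$, and implies $N=N_{-u}$. Hence
$$F'(\theta)=\frac pq\,\mathbb E\sum_v\int g(v,y)f(N+(v,y))\,r_*(y)\,dy.\tag{2}$$

Now condition on $\mathcal F$, and fix $u\in H\cup B$. Neither $H\cup\{u\}$ nor $N_{-u}$ depends on the type of $u$. The odds of $u\in B$ against $u\in H$ are $p\gamma/q$. Integrating out $(V_u,Y_u)$ shows that the $u$-th summand of $Zf(N)$ has conditional expectation
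$$\frac pq\,\mathbb E\Big[\mathbf 1_{u\in H}\sum_v\frac{K_\theta(u,v)}{\Lambda_H(v)}\int g(v,y)f(N+(v,y))\,r_*(y)\,dy\,\Big|\,\mathcal F\Big].$$
Summing over $u$ gives
$$\mathbb E[Zf(N)\mid\mathcal F]=\frac pq\,\mathbb E\Big[\sum_v\frac{\lambda_H(v)}{\Lambda_H(v)}\int g(v,y)f(N+(v,y))\,r_*(y)\,dy\,\Big|\,\mathcal F\Big].\tag{3}$$

The ratio $\lambda_H(v)/\Lambda_H(v)$ lies in $[0,1]$, and equals $1$ unless $\lambda_H(v)<q\lambda(v)/4$. Unconditionally, $\lambda_H(v)$ is a sum of independent terms in $[0,\kappa\lambda(v)]$ with mean at least $q\lambda(v)/2$. By Fact 3.2(b), the exception has probability at most $e^{-q/(16\kappa)}$. Also, $\int|g(v,y)|r_*(y)\,dy\le\sum_u|\Gamma(u,v)|$ always holds. Comparing (2) and (3) yields $|F'(\theta)-\mathbb E[Zf(N)]|\le\eta$.

Finally, the rows of $\Gamma$ sum to zero, so $\sum_vg(v,y)=0$. The same estimate, applied to (3) with $f=1$, therefore gives $\mathbb E\big|\mathbb E[Z\mid\mathcal F]\big|\le\eta$. ∎

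**Lemma 4.4 (Concentration).** Put $\sigma^2=pe^{\varepsilon_0}\Delta_2^2$ and $M=e^{\varepsilon_0}\Delta_\infty$. There are absolute constants $C_1$ and $c_1\le1$ such that $\mathbb Ee^{tZ^\circ}\le e^{C_1t^2\sigma^2}$ whenever $|t|\le c_1/M$.

Lemma 4.4 is proved in Appendix A.

*Proof of Theorem 4.2.* We have $\varepsilon=C_0(\sigma\sqrt L+ML)$. Choose $t=\min\{\sqrt L/\sigma,\,c_1/M\}$. Then $t^2\sigma^2\le L$ and $t\varepsilon\ge C_0c_1L$. For large $C_0$ this gives $1/t\le\varepsilon\le1$, and
$$\mathbb E(|Z^\circ|-\varepsilon)_+\le\frac1t\,\mathbb Ee^{t(|Z^\circ|-\varepsilon)}\le2e^{(C_1-C_0c_1)L}\le\frac\delta6.$$
The hypothesis on $\kappa$ gives $2\eta\le\delta/6$, again for large $C_0$.

Since $|Z^\circ|f\le\varepsilon f+(|Z^\circ|-\varepsilon)_+$, Lemma 4.3 implies $|F'(\theta)|\le\varepsilon F(\theta)+\delta/3$ on $[0,1]$. By Grönwall's inequality,
$$F(1)\le e^\varepsilon(F(0)+\delta/3)\le e^\varepsilon F(0)+\delta,$$
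and likewise with $0$ and $1$ exchanged. Take $f$ to be the indicator of an event. ∎

### 4.2 Sensitivity of the Random Walk

**Lemma 4.5.** For a $(d,\rho)$-pair, the matrices $K=P^T$ and $K'=P'^{\,T}$ satisfy $\min_v\lambda(v)\ge1/\rho$ and
$$\kappa\le\frac\rho d,\qquad\Delta_1\le\min\Big\{2n,\frac{4T}d\Big\},\qquad\Delta_2\le4\sqrt\rho\Big(\frac1d+\frac\tau{d^{3/2}}\Big),\qquad\Delta_\infty\le4\rho\Big(\frac1d+\frac\tau{d^2}\Big).$$

*Proof.* By (1), $\lambda(v)\ge d_v/(\rho d)\ge1/\rho$. Conditioning on the last step shows that every entry of a positive power of $P$ or $P'$ is at most $1/d$. This bounds $\kappa$.

Let $e_v$ be the unit mass at $v$. The only nonzero rows of $P'-P$ are $\nu_z/d'_z$ for $z\in\{a,b\}$, where $\nu_a=e_b-e_aP$ and $\nu_b=e_a-e_bP$. Telescoping gives $\Gamma=\sum_{j=0}^{T-1}P'^{\,T-1-j}(P'-P)P^j$. Using (1) in $G'$, we obtain
$$s\Gamma=\sum_{j=0}^{T-1}\sum_{z\in\{a,b\}}c_{j,z}(s)\,\nu_zP^j,\qquad c_{j,z}(s)=\sum_uP'^{\,T-1-j}(z,u)\frac{s_u}{d'_u}.\tag{4}$$
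For $s\in[-1,1]^n$ we have $|c_{j,z}(s)|\le1/d$. Taking $s=e_u$ and summing $\ell_1$-norms over $u$ gives $\Delta_1\le4T/d$. The bound $\Delta_1\le2n$ is trivial.

For every $v$, $\|e_v\|_*\le d^{-1/2}$ and $\|e_vP\|_*\le1/d$. Since $\nu_z$ sums to zero,
$$\|\nu_z\|_*\le\frac2{\sqrt d},\qquad\|\nu_zP^j\|_*\le\frac2d(1-\alpha)^{j-1}\quad(j\ge1).$$
Therefore
$$\Delta_2\le\sqrt{\rho d}\,\max_s\|s\Gamma\|_*\le\sqrt{\rho d}\cdot\frac2d\Big(\frac2{\sqrt d}+\frac{2\tau}d\Big).$$

The quantity $|(\nu_zP^j)(v)|/d_v$ is at most $1/d$ for $j=0$, and at most $1/d^2$ for $j=1$. For $j\ge2$ it equals $|\langle\nu_zP^{j-1},e_vP\rangle_*|\le2(1-\alpha)^{j-2}/d^2$. Hence
$$\Delta_\infty=\max_{s,v}\frac{|(s\Gamma)(v)|}{\lambda(v)}\le\rho d\cdot\frac2d\Big(\frac2d+\frac{2\tau}{d^2}\Big).\qquad∎$$

*Proof of Theorem 4.1.* Substitute Lemma 4.5 into Theorem 4.2. The hypothesis on $\kappa$ holds because $1+\Delta_1\le5\min\{n,T\}$. The term $\sqrt{p\rho e^{\varepsilon_0}L}/d$ is absorbed by $\rho e^{\varepsilon_0}L/d$. ∎

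**Comparison with Previous Approach.** The method of [4] compares the walks with their stationary distribution, so it applies only after mixing. An argument that just counts the diverted reports uses $\Delta_1$, and stops at $T\approx d$. The further factor $\sqrt d$ arises because a diverted report spreads over at least $d$ vertices in its next step, which $\Delta_2$ records.

## 5 Lower Bounds

In Sections 5.1 and 5.2, $\mathcal R$ is randomized response on $\{\pm1\}$. Thus $\mathbb E\mathcal R(x)=\beta x$, where $\beta=\tanh(\varepsilon_0/2)$.

### 5.1 Arbitrary Routing Matrices

**Theorem 5.1.** Suppose that $\Delta_\infty\le1$, and that $\mathcal M_p(K)$ and $\mathcal M_p(K')$ are $(\varepsilon,\delta)$-close on every dataset. Then
$$\varepsilon\ge\frac\beta8\min\Big\{\Delta_2\sqrt{pL},\;\frac{p\Delta_2^2}{\Delta_\infty}\Big\}-2\delta^{1/4}.$$

Fix $\varepsilon_0$, and set aside the additive term $2\delta^{1/4}$. In the Gaussian regime $\Delta_\infty L\le\Delta_2\sqrt{pL}$, this matches Theorem 4.2 up to a constant. Moreover, $\Delta_\infty\le\Delta_2/\sqrt{\min_v\lambda(v)}$. The two bounds are therefore within a factor $O(L)$ whenever $p\min_v\lambda(v)=\Omega(1)$.

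**Lemma 5.2.** Let $\lambda'$ be the column sums of $K'$, and let $\varphi:[n]\to[-\frac12,\frac12]$ satisfy $p\sum_v\lambda'(v)\varphi(v)^2\le L/8$. If $\mathcal M_p(K)$ and $\mathcal M_p(K')$ are $(\varepsilon,\delta)$-close on every dataset, then
$$\varepsilon\ge\frac{p\beta}2\|\Gamma\varphi\|_1-2\delta^{1/4}.$$

*Proof.* Let $x_u\in\{\pm1\}$ be the sign of $(\Gamma\varphi)(u)$. Let $\mu,\mu'$ be the two output laws, with expectations $\mathbb E,\mathbb E'$. The statistic $\Phi=\prod_{(v,y)\in N}(1+y\varphi(v))$ is a product of independent factors, one per client. Under $\mu$, the $u$-th factor has mean $1+p\beta x_u(K\varphi)(u)\in[\frac12,\frac32]$, and likewise under $\mu'$ with $K'$. Hence
$$\ln(\mathbb E'\Phi/\mathbb E\Phi)\ge\frac{p\beta}2\|\Gamma\varphi\|_1.$$

Under $\mu'$, the $u$-th factor has variance at most $p(K'\varphi^2)(u)$, so
$$\mathbb E'\Phi^2\le(\mathbb E'\Phi)^2\exp\Big(4p\sum_v\lambda'(v)\varphi(v)^2\Big)\le\delta^{-1/2}(\mathbb E'\Phi)^2.$$
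The measure $(\mu'-e^\varepsilon\mu)_+$ has mass at most $\delta$ and is dominated by $\mu'$. By Cauchy–Schwarz,
$$\mathbb E'\Phi\le e^\varepsilon\mathbb E\Phi+\sqrt{\delta\,\mathbb E'\Phi^2}\le e^\varepsilon\mathbb E\Phi+\delta^{1/4}\,\mathbb E'\Phi.$$
Conclude with $\ln(1-\delta^{1/4})\ge-2\delta^{1/4}$. ∎

*Proof of Theorem 5.1.* Let $s$ attain $\Delta_2$. Set $\varphi(v)=t(s\Gamma)(v)/\lambda(v)$, where $t=\min\{1/(2\Delta_\infty),\,\sqrt{L/p}/(4\Delta_2)\}$. Since $\lambda'\le2\lambda$, Lemma 5.2 applies. Moreover, $\|\Gamma\varphi\|_1\ge s\Gamma\varphi=t\Delta_2^2$. ∎

### 5.2 The Threshold $d^{3/2}$

**Theorem 5.3.** For all sufficiently large $d$ and all $T\ge1$, there is a $(d,2)$-pair with $n=\Theta(\max\{d,T/d\})$ and $\alpha\ge c/T$ such that the following hold.

(a) If $\mathcal A_p$ with $T$ rounds $(\varepsilon,\delta)$-hides the pair, then $\varepsilon\ge\dfrac{\beta T}{6d}\min\{p,\sqrt{pL/n}\}-2\delta^{1/4}$.

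(b) On some dataset, the curator can decide between $G$ and $G'$ from one run, with error probability at most $\dfrac{C}{p\beta^2}\Big(\dfrac{d^3}{T^2}+\dfrac dT\Big)$.

The graphs consist of two weakly connected communities holding opposite data. The secret edge slightly speeds up the exchange of reports between them. Appendix B gives the construction and proves the next lemma.

**Lemma 5.4.** For all sufficiently large $d$ and all $T\ge1$, there are a $(d,2)$-pair with $n=\Theta(\max\{d,T/d\})$ and $\alpha\ge c/T$, and a vector $s\in\{\pm1\}^n$, such that $|s\Gamma s|\ge T/d$.

*Proof of Theorem 5.3.* For (a), apply Lemma 5.2 to $\varphi=ts$ with $t=\min\{1/2,\sqrt{L/(8pn)}\}$. Here $\sum_v\lambda'(v)=n$ and $\|\Gamma\varphi\|_1\ge tT/d$.

For (b), take $x=s$. The statistic $\sum_{(v,y)\in N}ys_v$ has variance at most $pn$ on both graphs, and its two means differ by $p\beta|s\Gamma s|$. By Chebyshev's inequality, thresholding at their midpoint errs with probability at most $4nd^2/(p\beta^2T^2)$. ∎

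Theorems 4.1 and 5.3(a) together determine the worst-case privacy loss.

**Corollary 5.5.** Fix $\varepsilon_0>0$ and $0<p\le0.9$, and allow constants to depend on them. Suppose that $\delta\le d^{-5}$, $d\ge CL$ and $\sqrt{dL}\le T\le c\,d^{3/2}/\sqrt L$. The least $\varepsilon$ for which $\mathcal A_p$ $(\varepsilon,\delta)$-hides every $(d,2)$-pair, under every $\varepsilon_0$-local randomizer, is
$$\Theta\big(T\sqrt L/d^{3/2}\big).$$

**Edge Privacy Is Not Monotone.** Extra rounds never harm the privacy of the data, because they are post-processing. The same is not true of the edges. Take the pair that Theorem 5.3 exposes at some time $T_1\gg d^{3/2}$. Theorem 4.1 hides it at early times.

As $T\to\infty$, the rows of $K$ and $K'$ converge to the two stationary distributions. Their ratio is $1+\Theta(1/d)$ at $a$ and $b$, and $1-O(1/(nd))$ elsewhere. Hence $\Delta_1,\Delta_2,\Delta_\infty$ are all $\Theta(1/d)$ for large $T$. For fixed $p\le 0.9$ and $\varepsilon_0$, Theorem 4.2 then hides the edge again, with $\varepsilon=O(L/d)$. By Theorem 5.1, a loss of $\Omega(1/d)-2\delta^{1/4}$ persists even after mixing.

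### 5.3 Without Subsampling

When $p=1$, the curator knows exactly how many reports started in each region. This conservation law can expose an edge even after one round.

**Theorem 5.6.** Let $d\ge2$, $T\ge1$, $\varepsilon<\infty$ and $\delta\le1/(2d+2)$. There is a pair with all degrees in $\{d,d+1\}$ that $\mathcal A_1$ with $T$ rounds does not $(\varepsilon,\delta)$-hide. This holds for every local randomizer, and the attack uses only the sizes $|S_v|$.

*Proof.* Take $\ell$ cliques of size $d+1$, and mark distinct vertices $a_i,b_i$ in the $i$-th. Form $G$ by adding the edges $\{b_i,a_{i+1}\}$ for $i<\ell$, and let $G'=G+\{b_\ell,a_1\}$. Write $i(v)$ for the index of the clique containing $v$, and put
$$\Phi=\frac1\ell\sum_vi(v)\,(|S_v|-1).$$

Let $J_u$ be the net number of crossings $b_i\to a_{i+1}$ made by the report of $u$, with indices taken modulo $\ell$. Let $W$ be the net number of crossings $b_\ell\to a_1$ made by all reports. Then $\Phi=\ell^{-1}\sum_uJ_u-W$.

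Both graphs have an automorphism exchanging $a_i$ with $b_{\ell+1-i}$. It reverses the direction of crossings, so $\mathbb E\sum_uJ_u=0$. The $J_u$ are independent and $|J_u|\le T$. By Chebyshev's inequality, on either graph,
$$\Pr[|\Phi+W|\ge1/2]\le4(d+1)T^2/\ell.$$
On $G$ we have $W=0$, so $\Pr[|\Phi|\ge1/2]\to0$ as $\ell\to\infty$.

On $G'$, the vertex $a_1$ has maximum degree. By (1), it holds at least one report in expectation after $T-1$ rounds. By independence, it holds some report with probability at least $1-1/e$. On this event, condition on everything except the last step of the lowest-numbered such report. Then $W$ takes two different values, with probabilities $1/(d+1)$ and $d/(d+1)$. Thus $\Pr[W\ne0]\ge(1-1/e)/(d+1)$.

Consequently, on $G'$, $\Pr[|\Phi|\ge1/2]\ge0.6/(d+1)$ for large $\ell$. This contradicts $(\varepsilon,\delta)$-closeness once $\ell$ is large enough. ∎

For $d\ge C\ln(T/\delta)$, Theorem 4.1 covers these same graphs for every $\ell$. Subsampling was introduced in [4] to improve the privacy of the data by a factor $\sqrt p$. For the edges, it decides whether a topology-free guarantee exists at all.

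We do not claim that the dependence of Theorem 4.1 on $\varepsilon_0$ or $\rho$ is optimal. We also leave open which spectral gaps make $\mathcal A_1$ edge-private at all times.

## 6 Related Works

**Shuffle Model.** The amplification theorems for the shuffle model [1, 2] and for network shuffling [3, 4] keep the routing fixed and change one datum. Theorem 4.2 instead allows the routing of all clients to change at once. Poisson noise is a known privacy mechanism in the shuffle model, where clients supply it by sending extra messages [8]. Here no messages are added, and the counts at different vertices are dependent.

**Privacy of Graphs.** The closest results concern edge privacy for other uses of random walks.

- Epasto et al. [9] bound the $\ell_1$-sensitivity of personalized PageRank in terms of the minimum degree, and add Laplace noise. Our bound on $\Delta_1$ is of the same kind.
- Fichtenberger et al. [10] prove edge-privacy amplification for random-walk sampling when the output is one randomized bit.
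- Mittal, Papamanthou and Song [11] perturb a social graph by replacing its edges with endpoints of random walks.
- Akavia, LaVigne and Moran [12] combine random walks with cryptography to hide the topology from the participants of a computation.

To our knowledge, the edge privacy of network shuffling has not been studied before.

**Techniques.** Identity (3) is a finite analogue of the Georgii–Nguyen–Zessin formula for point processes [13]. Splitting the silent clients at random adapts the usual decoupling argument for quadratic forms. The slowly varying statistic in Theorem 5.6 follows the method used to prove rigidity of perturbed lattices [14].

## References

[1] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[2] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS 2021.

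[3] S. P. Liew, T. Takahashi, S. Takagi, F. Kato, Y. Cao, M. Yoshikawa. Network shuffling: Privacy amplification via random walks. SIGMOD 2022.

[4] H. Wu, O. Ohrimenko, A. Wirth. Walking to hide: Privacy amplification via random message exchanges in network. arXiv:2206.09519.

[5] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

[6] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc., 2008.

[7] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw., 1998.

[8] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. ICML 2020.

[9] A. Epasto, V. Mirrokni, B. Perozzi, A. Tsitsulin, P. Zhong. Differentially private graph learning via sensitivity-bounded personalized PageRank. arXiv:2207.06944.

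[10] H. Fichtenberger, A. Gentle, T. Mukherjee, S. Sen. Private graph property testing. arXiv:2609.14394.

[11] P. Mittal, C. Papamanthou, D. Song. Preserving link privacy in social network based systems. arXiv:1208.6189.

[12] A. Akavia, R. LaVigne, T. Moran. Topology-hiding computation on all graphs. CRYPTO 2017.

[13] X. X. Nguyen, H. Zessin. Integral and differential characterizations of the Gibbs process. Math. Nachr., 1979.

[14] A. Holroyd, T. Soo. Insertion and deletion tolerance of point processes. Electron. J. Probab., 2013.

## A Proofs for Section 4

*Proof of Lemma 4.4.* Condition on $\mathcal F$ throughout. Every bound below is uniform in this conditioning. We have $|g(v,y)|\le M\lambda(v)$. Define
$$w_u=\sum_vK_\theta(u,v)\int\frac{g(v,y)^2}{\lambda(v)^2}\,\frac{r_*(y)}\gamma\,dy\le M^2.$$

The matrix $A(u,u')=\sum_v\Gamma(u,v)\Gamma(u',v)/\lambda(v)$ is positive semidefinite, and its quadratic form is at most $\Delta_2^2$ on sign vectors. The functions $z_u=\mathbf 1_{u\in D}\,r_u/\sqrt{r_*}$ have squared $L^2(dy)$-norm at most $e^{\varepsilon_0}$. Using $\omega\le p\gamma/q$, the bound on the column sums of $K_\theta$, and Fact 3.3, we get
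$$\omega\sum_uw_u\le\frac{3p}{2q}\sum_v\int\frac{g(v,y)^2}{\lambda(v)}\,r_*(y)\,dy=\frac{3p}{2q}\sum_{u,u'}A(u,u')\langle z_u,z_{u'}\rangle\le C\sigma^2.\tag{5}$$

Let $\zeta(B)=\mathbb E[Z\mid B]$. We treat the two terms of $Z^\circ=(Z-\zeta(B))+(\zeta(B)-\mathbb E\zeta(B))$ separately.

*First term.* Given $B$, the set $H$ is determined, and the summands of $Z$ are independent. The $u$-th has absolute value at most $4M/q$ and second moment at most $16w_u/q^2$. For $|t|\le c/M$, Fact 3.2(a) gives
$$\mathbb E\big[e^{2t(Z-\zeta(B))}\mid B\big]\le\exp\Big(Ct^2\sum_{u\in B}w_u\Big).$$
Decrease $c$ so that $Ct^2w_u\le1$. Averaging over $B$ and applying (5),
$$\mathbb Ee^{2t(Z-\zeta(B))}\le\prod_u(1+2C\omega t^2w_u)\le e^{C't^2\sigma^2}.\tag{6}$$

*Second term.* With $\bar g(v)=\gamma^{-1}\int g(v,y)r_*(y)\,dy$,
$$\zeta(B)=\sum_v\bar g(v)\sum_{u'\in B}\frac{K_\theta(u',v)}{\Lambda_{H\cup\{u'\}}(v)}.$$
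Move one client $u$ from $H$ to $B$. The inner sum gains a term of size at most $4K_\theta(u,v)/(q\lambda(v))$. Each other denominator changes by at most $K_\theta(u,v)$, so its reciprocal changes by at most $16K_\theta(u,v)/(q\lambda(v))^2$. The numerators sum to at most $3\lambda(v)/2$. Hence $\zeta$ changes by at most
$$\xi_u\doteq C\sum_vK_\theta(u,v)\frac{|\bar g(v)|}{\lambda(v)}\le C\sqrt{w_u}\le CM,$$
where the first inequality is Jensen's.

Reveal the indicators $\mathbf 1_{u\in B}$, for $u\in H\cup B$, one at a time. The $u$-th increment of the Doob martingale of $\zeta(B)$ is $\mathbf 1_{u\in B}-\omega$ times a predictable factor of absolute value at most $\xi_u$. It is thus bounded by $\xi_u$, and has conditional variance at most $\omega\xi_u^2$. By Fact 3.2(a) and (5), for $|t|\le c/M$,
$$\mathbb Ee^{2t(\zeta(B)-\mathbb E\zeta(B))}\le\exp\Big(4t^2\omega\sum_u\xi_u^2\Big)\le e^{Ct^2\sigma^2}.\tag{7}$$
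Combine (6) and (7) by Cauchy–Schwarz, and average over $\mathcal F$. ∎

## B Proofs for Section 5

*Proof of Lemma 5.4.*

**Construction.** Let $c_0$ be a small absolute constant, and put $r=\lceil(d+1)/4\rceil$. Let $k\ge4$ be the least even integer with $m\doteq kr\ge T/(c_0d)$. Then $m=\Theta(\max\{d,T/d\})$.

Take the graph of Fact 3.1 on $k$ vertices. Replace each vertex by an $r$-clique, and each edge by a complete bipartite graph. The resulting graph $X$ has $m$ vertices and is regular of degree $4r-1\in[d,d+3]$. Its adjacency eigenvalues are $-1$ and the numbers $r(\mu+1)-1$, where $\mu\in[-3,3]$ ranges over the eigenvalues of the cubic graph. So $X$ has spectral gap at least an absolute constant $\alpha_X>0$.

Its transition matrix satisfies $P_X(x,y)\le1/d$. For $t\ge2$, the spectral bound applied to $e_xP_X$ and $e_yP_X$ gives $P_X^t(x,y)\le1/m+(1-\alpha_X)^{t-2}/d$. Therefore
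$$\sum_{t=1}^TP_X^t(x,y)\le\frac Tm+\frac Cd,\tag{8}$$
with $C$ independent of $c_0$.

Put $h=\lfloor c_0md/T\rfloor\ge1$. If $k=4$, then $m\le2d$. If $k>4$, minimality of $k$ gives $h=1$. In both cases $h\le2c_0d^2$ for large $d$.

Form $G$ from two copies of $X$ by adding $h$ cross edges, taken from $\lceil h/m\rceil\le c_0d+1$ disjoint perfect matchings. Form $G'$ by adding one more cross edge $\{a,b\}$. Every vertex meets at most $c_0d+2$ cross edges, so this is a $(d,2)$-pair with $n=2m$.

**Sensitivity.** In either graph, a path inside one copy is at most as likely as it is in $X$. Sum over the time and the edge of the first crossing, and use (8). From any start, the walk leaves its copy within $T$ steps with probability at most
$$\frac{c_0d+2}d+\frac{2h}d\Big(\frac Tm+\frac Cd\Big)\le3c_0+\frac2d+4Cc_0\le\frac1{20},$$
for small $c_0$ and large $d$.

Let $s=1$ on the copy containing $a$, and $s=-1$ on the other. In (4), for each $j<T$,
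$$c_{j,a}(s)\ge\frac{0.95}{2d}-\frac{0.05}d\ge\frac{0.4}d,\qquad\nu_aP^js=(P^js)(b)-(P^{j+1}s)(a)\le-1.8.$$
For $b$, both signs are reversed. Each of the $2T$ terms of $s\Gamma s$ is therefore at most $-0.72/d$, and $|s\Gamma s|\ge T/d$.

**Spectral Gap.** Let $\psi$ be a function on the vertices, with averages $\mu_+,\mu_-$ on the two copies. Let $\psi_0$ be $\psi$ with the respective average subtracted on each copy. Put $Q=\sum_{\{x,y\}\in G}(\psi(x)-\psi(y))^2$.

The edges inside the copies give $Q\ge\alpha_Xd\|\psi_0\|_2^2$. Each cross edge $\{x,y\}$ satisfies
$$(\mu_+-\mu_-)^2\le3\big[(\psi(x)-\psi(y))^2+\psi_0(x)^2+\psi_0(y)^2\big].$$
Summing over cross edges gives $h(\mu_+-\mu_-)^2\le3Q+3d\|\psi_0\|_2^2\le CQ$. Since $h\ge c_0md/(2T)$,
$$\sum_vd_v(\psi(v)-\mu_-)^2\le2d\big(\|\psi_0\|_2^2+m(\mu_+-\mu_-)^2\big)\le CTQ.$$
By the variational characterization of eigenvalues, $1-\alpha_2\ge c/T$.

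Finally, the edges inside the copies also give
$$\sum_{\{x,y\}\in G}(\psi(x)+\psi(y))^2\ge\alpha_Xd\|\psi\|_2^2\ge\frac{\alpha_X}2\sum_vd_v\psi(v)^2,$$
so $1+\alpha_n\ge\alpha_X/2$. Hence $\alpha\ge c/T$. ∎
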